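# A Fourth-Moment Bound to Retarded Learning

Claude

*Autonomous unpublished manuscript*

Herschkowitz and Opper [1] asked how many examples are needed to find an unknown axis $\mathbf w\in\mathbb R^N$ when the data are standard normal except for the component $\lambda=\mathbf w\cdot\mathbf x$, which follows a known law $P$. For $P$ of zero mean and variance $v$, they concluded that nothing is learned from $m=\alpha N$ examples if $\alpha<\alpha_{lb}=(1-v)^{-2}$. Buhot, Gordon and Nadal [2] showed that the argument only yields a bound $\alpha_1\le\alpha_{lb}$, which depends on the whole shape of $P$. They also found a discrete law for which the overlap maximizing the bound jumps from $0$ to $1$ at $\alpha=1$.

The value $\alpha_1$ is the largest $\alpha$ such that $\frac12\ln(1-q^2)+\alpha\ln F(q)\le0$ for all $q$. In terms of two independent copies of $\lambda$,
$$F(q)=\frac1{\sqrt{1-q^2}}\,E\exp\Big[\frac{q\lambda\lambda'}{1+q}-\frac{q^2(\lambda-\lambda')^2}{2(1-q^2)}\Big].$$
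An exponential tail in the density of $P$, however small its weight, makes $F$ infinite on $(0,1)$ and gives $\alpha_1=0$. One may therefore doubt that any formula as simple as $\alpha_{lb}$ holds in general. We show here that one does, for every centred law with a finite fourth moment. Among bounds depending only on the variance and an upper bound on the kurtosis, it is optimal in an explicit region and within a factor $5$ of optimal elsewhere.

Let $\mathbf w$ be uniform on the unit sphere and $m=\lfloor\alpha N\rfloor$. The examples are $\mathbf x_i=\lambda_i\mathbf w+(1-\mathbf w\mathbf w^T)\mathbf z_i$, with $\lambda_i\sim P$ and $\mathbf z_i$ standard normal, all independent. The law $P$ need not have a density. We measure learning in two ways.

- $\Delta R$ is the relative entropy of the law of the data, averaged over $\mathbf w$, with respect to pure noise. It is the difference between the trivial and Bayes risks of [1,2] whenever these are finite.
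- $\Omega=\sup E(\hat{\mathbf w}\cdot\mathbf w)^2$, the supremum being over all unit estimators.

The threshold $\alpha_c(P)$ is the supremum of the $\alpha\ge0$ for which $\Omega\to0$ as $N\to\infty$.

For $v>0$ and $\kappa\ge1$, let $\mathcal C(v,\kappa)$ be the set of laws with $\overline\lambda=0$, $\overline{\lambda^2}=v$ and $\overline{\lambda^4}\le\kappa v^2$. Define
$$H=-p\ln p-(1-p)\ln(1-p),\qquad\text{where } p(1-p)=\frac1{\kappa+3}.$$
This is the entropy of a two-point law of kurtosis $\kappa$.

**Theorem 1.** *If*
$$\alpha<\alpha_4\equiv\min\Big\{1,\ \frac1{1-2v+v^2/H}\Big\},\tag{1}$$
*then $\Delta R/N\to0$ and $\Omega\to0$, uniformly over $P\in\mathcal C(v,\kappa)$.*

Thus $\alpha_{lb}=1/(1-2v+v^2)$ becomes a valid bound once $v^2$ is divided by $H$ and the result is capped at $1$. The law may even depend on $N$. For the two-sided exponential law of unit variance, $\alpha_1=0$ whereas $\alpha_4\approx0.616$. For a given light-tailed law, such as the two-cluster mixture of [2], $\alpha_1$ may be the larger of the two bounds.

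The next result says how far (1) can be improved. Let $\alpha_{\min}(v,\kappa)$ be the infimum of $\alpha_c$ over $\mathcal C(v,\kappa)$.

**Theorem 2.**

*(a) If $v\le2H$, then $\alpha_{\min}=\alpha_4=1$. Every law in $\mathcal C(v,\kappa)$ carried by a countable set has $\Omega\to0$ for $\alpha<1$ and $\Omega=1$ for $m\ge N+1$.*

*(b) If $v>2H$, then $\alpha_4\le\alpha_{\min}\le[1+(v-2H)^2/(4H)]^{-1}\le5\alpha_4$. In particular $\alpha_{\min}<1$.*

*(c) As $\kappa\to\infty$ at fixed $v$, $\alpha_{\min}\sim4\ln\kappa/(\kappa v^2)$.*

*(d) For every $v>0$ there is a sequence of symmetric laws of variance $v$ along which $\alpha_c\to0$, although $\overline{|\lambda|^j}\to v^{j/2}$ for all real $0<j<4$.*

For $v=1$, the condition in (a) reads $\kappa\le3.256\ldots$, which just includes the normal value $3$. The Gauss–Hermite laws are discrete and match any prescribed number of normal moments, and the laws in (d) match three. Hence, writing $\gamma$ for the standard normal law,
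$$\inf\{\alpha_c(P):\ P\text{ and }\gamma\text{ share their first }k\text{ moments}\}=\begin{cases}0,&k\le3,\\1,&k\ge4.\end{cases}\tag{2}$$

Theorem 1 rests on an inequality for a single noisy observation. Throughout, $\xi$ and $\xi'$ are independent standard normal variables.

**Theorem 3.** *If $EX=0$, $EX^2=1$ and $EX^4\le\kappa$, the mutual information $I(t)$ between $X$ and $\sqrt t\,X+\xi$ satisfies, for all $t>0$,*
$$\frac1{I(t)}\le\frac2t+\frac1H .\tag{3}$$

Neither constant can be improved, since $I(t)\sim t/2$ as $t\to0$, and $I(t)\to H$ as $t\to\infty$ for the two-point law.

The closest earlier results treat one law at a time. Replica predictions for this model are in [3], and the corresponding formula for supervised learning was proved in [4], which we use below. Second-moment bounds like those of [1,2] were developed for spiked matrices in [5,6], and for whitened data with sub-Gaussian latent variables in [7]. Bounds that assume only matching moments are known for statistical query algorithms [8], whereas (2) concerns all estimators.

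Our upper bounds use known ideas: exhaustive search as in [5,6], and recovery from $N+1$ examples for discrete laws [9]. The constant $4$ in (c) is familiar for sparse priors [10]; the point here is that no other law of the class does better. We have not found (1), (2) or (3) in the literature.

***Continuity of the entropy.*** We begin with a variant of the Wasserstein continuity of the differential entropy $h$ (see [11]).

**Lemma 1.** *Let $W$ be a random vector with a $C^1$ density $f$, where $f$ and $\nabla f$ are bounded. Let $(A_0,A_1)$ be independent of $W$, all three being square integrable. For any norm $\|\cdot\|$ with dual $\|\cdot\|_*$,*
$$|h(A_1+W)-h(A_0+W)|^2\le E\|A_1-A_0\|^2\;E\|\nabla\ln f(W)\|_*^2 .$$

*Proof.* Assume the last expectation is finite. Put $A_s=(1-s)A_0+sA_1$, $f_s=Ef(\cdot-A_s)$ and $j_s=E[(A_1-A_0)f(\cdot-A_s)]$, so that $\partial_sf_s=-\operatorname{div}j_s$. With $\phi_\delta(z)=\int_0^z\ln(u+\delta)\,du$, integration by parts gives
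$$\frac d{ds}\int\phi_\delta(f_s)=\int\frac{j_s\cdot\nabla f_s}{f_s+\delta}.$$
The ratios $j_s/f_s$ and $\nabla f_s/f_s$ are the conditional expectations of $A_1-A_0$ and $\nabla\ln f(W)$ given $A_s+W$. By the Jensen and Cauchy–Schwarz inequalities, the square of the derivative obeys the stated bound. Integrate over $s$ and let $\delta\downarrow0$, so that $\int\phi_\delta(f_s)$ decreases to $-h(A_s+W)-1$. ∎

Let $I_P(t)$ be the mutual information between $\lambda\sim P$ and $\sqrt t\,\lambda+\xi$. For any coupling of two laws, Lemma 1 gives
$$|I_P(t)-I_{P'}(t)|^2\le t\,E(\lambda-\lambda')^2.\tag{4}$$

***Proof of Theorem 3.*** By truncation, (4) and the continuity of $H$ in $\kappa$, we may assume $X$ bounded. We use the identity $I'(t)=M(t)/2$, where the minimal mean square error $M(t)$ is nonincreasing and at most $1/(1+t)$ [12]. We derive two constraints on a point where (3) fails, and then show that they are incompatible.

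Write the binary entropy as a function $\eta(r)$ of $r=p(1-p)\in[0,\frac14]$. Then
$$\eta'(r)=\frac{\ln[(1-p)/p]}{1-2p}=\int_0^\infty\frac{du}{u^2+u+r},\qquad 0\le-\eta''(r)\le\int_0^\infty\frac{du}{(u+r)^2}=\frac1r .$$
So $\eta$ is increasing and concave, $\eta(r)+r\ln r$ is convex, and both vanish at $0$. Consequently $\eta(r)/r$ decreases and $\eta(r)/r+\ln r$ increases.

From now on $r=1/(\kappa+3)$, so that $H=\eta(r)$, and we put $\ell=H/r$. For $0<c\le1$, the two monotonicity properties give
$$cH\le\eta(cr)\le cH\Big[1+\frac{\ln(1/c)}{\ell}\Big],\qquad \ell\ge4\ln2,\qquad H\le4\ell e^{-\ell}.\tag{5}$$

*Step 1: a small error requires much information.* Fix $0<\theta\le\pi/2$ and set $\omega=\theta\sqrt r$. To a law $\mu$ associate the $2\times2$ matrix
$$\Gamma(\mu)=\int\mathbf e_s\mathbf e_s^T\,d\mu(s),\qquad \mathbf e_s=(\cos\omega s,\sin\omega s)^T.$$
It has trace $1$ and determinant $\frac12\iint\sin^2\omega(s-s')\,d\mu(s)\,d\mu(s')$. Hence $-\operatorname{tr}\Gamma\ln\Gamma=\eta(\det\Gamma)$.

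The function $\operatorname{tr}A(\ln A-\ln B)$ is jointly convex on pairs of positive semidefinite matrices [13]. Apply Jensen's inequality under $\mu$ to the pairs $\big(\frac{d\nu}{d\mu}(s)\,\mathbf e_s\mathbf e_s^T,\ \mathbf e_s\mathbf e_s^T\big)$. This gives
$$\operatorname{tr}\Gamma(\nu)[\ln\Gamma(\nu)-\ln\Gamma(\mu)]\le D(\nu\|\mu),$$
where $D$ is the relative entropy. Take for $\mu$ the law of $X$ and for $\nu$ its posterior, and average. Since $E\,\Gamma(\nu)=\Gamma(\mu)$ and $\eta$ is concave,
$$I(t)\ge\eta(\det\Gamma(\mu))-\eta(E\det\Gamma(\nu)).$$

The inequality $\sin^2u\le u^2$ yields $E\det\Gamma(\nu)\le r\theta^2M(t)$. For the first term, note that
$$\frac{\sin^2\sqrt u}{u}\ge\prod_{n\ge1}\Big(1-\frac u{n^2\pi^2}\Big)_+^2,$$
with equality for $u\le\pi^2$. The product is convex and nonincreasing, because its factors are nonnegative, convex and nonincreasing. Weight the law of two independent copies $X,X'$ by $(X-X')^2/2$. This gives a probability measure under which $\omega^2(X-X')^2$ has mean at most $\omega^2(\kappa+3)=\theta^2$. Jensen's inequality then gives $\det\Gamma(\mu)\ge r\sin^2\theta$.

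Write $x=\sqrt{M(t)}$ and choose $\theta=\pi/[2(1+x^2)]$. Then $\theta x<1$ and $\cos\theta\le\pi/2-\theta=\theta x^2$. Using (5) and $\theta x\ln[1/(\theta x)]\le1/e$, we obtain
$$I(t)\ge\eta(r\sin^2\theta)-\eta(r\theta^2x^2)\ge H\Big[1-\frac x{1+x^2}\Big(\frac{\pi^2x}4+\frac\pi{e\ell}\Big)\Big].\tag{6}$$
In particular $\lim_{t\to\infty}I(t)\ge H$.

Suppose now that (3) fails. The difference $I(t)-Ht/(2H+t)$ vanishes at $0$ and has a nonnegative limit at infinity. It therefore has a negative minimum at some $t>0$, which we fix. Its derivative vanishes there, so
$$x=\sqrt{M(t)}=\frac{2H}{2H+t},\qquad I(t)<H(1-x)=\frac{tx}2.\tag{7}$$
Comparing with (6) gives $1+x^2<\pi^2x/4+\pi/(e\ell)$. As $x^2\ge0.8x-0.16$, this implies $0.84<1.68x+1.176/\ell$. Our first constraint is thus
$$2x>1-\frac{1.4}\ell.\tag{8}$$

*Step 2: the error cannot fall quickly.* Observe $Y_u=uX+B_u$ for $0\le u\le t$, where $B$ is a Brownian motion. The posterior at time $u$ is distributed as the posterior given $\sqrt uX+\xi$. Denote its averages by $\langle\cdot\rangle$, its mean by $a$, its variance by $\Sigma>0$, and its third and fourth central moments by $c_3$ and $c_4$.

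The filtering equation, which also underlies stochastic localization [14], is $d\langle g\rangle=\langle g(X)(X-a)\rangle\,d\tilde B$ for a Brownian motion $\tilde B$. By Itô's product rule, the average of a polynomial $g(X,X')$ in two posterior copies has drift $\langle g\,(X-a)(X'-a)\rangle$. It follows that $d\Sigma=c_3\,d\tilde B-\Sigma^2du$, and that $\frac12\langle(X-X')^4\rangle=c_4+3\Sigma^2$ has drift $3c_3^2-4\Sigma c_4$.

Put $K=c_4+4\Sigma^2$. Pearson's inequality $c_3^2\le\Sigma(c_4-\Sigma^2)$ gives
$$\operatorname{drift}K=4(c_3^2-\Sigma c_4)-2\Sigma^3\le-6\Sigma^3,$$
$$\operatorname{drift}(\Sigma\ln\Sigma)=\frac{c_3^2}{2\Sigma}-\Sigma^2(\ln\Sigma+1)\le\frac K2-\Sigma^2\Big(\ln\Sigma+\frac72\Big).$$
Consider the process $(t-u)\Sigma\ln\Sigma+(t-u)^2K/4$. It is at most $(\kappa+4)t^2/4$ at $u=0$ and vanishes at $u=t$. Its martingale part has a bounded integrand, because $X$ is bounded and $|c_3|\le C\Sigma$. The terms in $K$ cancel in the bound on its drift, and with $z=(t-u)\Sigma$ we get
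$$E\int_0^t\Sigma\Big[(1+z)\ln\Sigma+\frac72z+\frac32z^2\Big]du\le\frac{(\kappa+4)t^2}4.\tag{9}$$

Since $E\Sigma=M(u)$ and $E\Sigma^2=-M'(u)$, we have $E\int_0^t\Sigma\,du=2I(t)$ and $E\int_0^t\Sigma z\,du=t-2I(t)$. Hence
$$\tilde E[\,\cdot\,]=\frac1t\,E\int_0^t\Sigma(1+z)[\,\cdot\,]\,du$$
is a probability average. Let $y=z/(1+z)$. By (7), $\tilde Ey>1-x$, and by convexity $\tilde Ez>(1-x)/x$. Inequality (9) becomes
$$\tilde E\Big[\ln\Sigma+2y+\frac32z\Big]\le(\ell+H)\frac{1-x}{2x}.\tag{10}$$

It remains to bound $\tilde E\ln\Sigma$ from below. The concavity of $I$ and (7) give $2I(u)\le\min\{u,\ tx-x^2(t-u)\}$, whence $2\int_0^tI\le t^2x/(1+x)$. With $k=1/H>1$,
$$\tilde E\,\frac{1+(k-1)y}\Sigma=\frac1t\,E\int_0^t(1+kz)\,du=1+\frac{2k}t\int_0^tI\le\frac{3-x}{1+x}\le3^{1-x}.$$
The last step uses the convexity of $\ln\frac{3-x}{1+x}$ on $[0,1]$. By Jensen's inequality,
$$\tilde E\ln\Sigma\ge\tilde E\ln[1+(k-1)y]-(1-x)\ln3 .$$
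The function $y^{-1}\ln[1+(k-1)y]=\int_0^{k-1}ds/(1+sy)$ is convex, so it lies above its tangent at $y=1$. This means that
$$\ln[1+(k-1)y]\ge\Lambda y+by(1-y),\qquad\Lambda=\ln\frac1H,\quad b=\Lambda-1+H\ge0 .$$

For $0\le\epsilon\le3/2$ we have $by(1-y)+\epsilon z\ge2\sqrt{b\epsilon}\,y$. Insert these bounds in (10), use the lower bounds on $\tilde Ey$ and $\tilde Ez$, and multiply by $2x/(1-x)$. As $2-\ln3>0.9$, we obtain the second constraint:
$$\ell+H\ge3+2x(\Lambda+0.9)+4x\sqrt{b\epsilon}-2\epsilon\qquad(0\le\epsilon\le\tfrac32).\tag{11}$$

*Step 3: the constraints are incompatible.* Let $L=\ln(4\ell)$. By (5), $\Lambda\ge\ell-L$ and $b\ge\ell-L-1$. Combining (5), (8) and (11) gives
$$\Theta+4x\sqrt{b\epsilon}-2\epsilon\le0,\qquad\Theta\equiv2.5-L+\frac{1.4(L-0.9)}\ell-4\ell e^{-\ell}.\tag{12}$$
We contradict (12) in three ranges of $\ell$.

If $4\ln2\le\ell\le4.5$, take $\epsilon=0$. The tangents at $\ell=4$ give $L\le1.773+\ell/4$ and $1/\ell\ge1/2-\ell/16$. Hence
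$$\Theta\ge1.077-\frac\ell4+\frac{1.222}\ell-4\ell e^{-\ell}\ge1.688-0.327\,\ell-4\ell e^{-\ell}.$$
The right side is concave on this range. It exceeds $0.08$ at the left end and $0.01$ at the right end, so it is positive.

For all $\ell\ge4.5$ we have $1.4(L-0.9)>2.78$ and $4\ell^2e^{-\ell}<0.9$, so that $\Theta\ge2.5-L+1.88/\ell$.

If $4.5\le\ell\le12$, then $x>0.34$ by (8). Take $\epsilon=0.34^2(\ell-L-1)$, which lies in $(0,1)$. Then $4x\sqrt{b\epsilon}-2\epsilon\ge0.23(\ell-L-1)$. Using the tangents to $L$ and $1/\ell$ at $\ell=6.5$, the left side of (12) is at least
$$2.27+0.23\,\ell-1.23L+\frac{1.88}\ell\ge0.07-0.004\,\ell>0 .$$

If $\ell\ge12$, then $x>0.44$ and $b\ge\ell/2$. With $\epsilon=1$, the left side of (12) is at least $0.5-\ln(4\ell)+1.24\sqrt\ell$. This exceeds $0.9$ at $\ell=12$ and increases thereafter. ∎

***From one dimension to $N$ dimensions.*** Let $\psi(q)=-q-\ln(1-q)\ge q^2/2$ for $0\le q<1$, and let $P_q$ be the law of $\sqrt q\,\lambda+\sqrt{1-q}\,\xi$. The replica-symmetric potential [3] is $\Phi_P(q)=\alpha D(P_q\|\gamma)-\psi(q)/2$. Since $h(P_q)=I_P(\frac q{1-q})+\frac12\ln[2\pi e(1-q)]$, it can be written
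$$2\Phi_P(q)=\alpha\Big[q\,\overline{\lambda^2}-2I_P\Big(\frac q{1-q}\Big)\Big]-(1-\alpha)\psi(q).\tag{13}$$
The next lemma is the half of the replica prediction that we need, made uniform over the class.

**Lemma 2.** *Let $c\ge0$, and suppose that $qv-2I_P(\frac q{1-q})\le c\,\psi(q)$ for all $0\le q<1$ and all $P\in\mathcal C(v,\kappa)$. Then for $\alpha<1/(1+c)$, both $\Delta R/N$ and $\Omega$ tend to $0$ uniformly over $\mathcal C(v,\kappa)$.*

*Proof.* (i) *Regular laws.* Let $dP=g\,d\gamma$, where $g$ is smooth and compactly supported. We claim that
$$\limsup\Delta R/N\le\sup_q\Phi_P(q).\tag{14}$$
Take $\delta<1/\sup g$ and $\beta=(1+\delta)\alpha/\delta$. Draw $n=\lfloor\beta N\rfloor$ standard normal vectors $\mathbf x_j$, and a centred normal vector $\mathbf w'$ with independent components of variance $1/N$. Independently set $y_j=1$ with probability $\delta g(\mathbf w'\cdot\mathbf x_j)$, and $y_j=0$ otherwise.

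Theorem 1 of [4], for a normal prior and binary labels, gives the conditional Shannon entropy of the labels:
$$\lim\frac1N\big[n\,h_2(\delta)-\mathrm{Ent}(y_1,\dots,y_n\,|\,\mathbf x_1,\dots,\mathbf x_n)\big]=\sup_q\Big[\beta J(q)-\frac{\psi(q)}2\Big].\tag{15}$$
Here $h_2$ is the binary entropy, and $J(q)$ is the mutual information between $\xi$ and a bit that equals $1$ with probability $\delta g(\sqrt q\,\xi+\sqrt{1-q}\,\xi')$.

Replace $\mathbf w'$ by $\mathbf w=\mathbf w'/|\mathbf w'|$. Under the natural coupling each label changes with probability $O(N^{-1/2})$, so the entropy changes by $o(N)$. The labels are now independent Bernoulli$(\delta)$ variables, independent of $\mathbf w$. The bracket on the left of (15) is therefore the mutual information between labels and vectors.

Given the labels, the vectors with $y_j=1$ are examples of our model. This mutual information is thus at least $\Pr(\sum_jy_j\ge m)\,\Delta R=(1-o(1))\Delta R$. On the other side,
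$$J(q)=\delta D(P_q\|\gamma)+(1-\delta)D\Big(\frac{\gamma-\delta P_q}{1-\delta}\Big\|\gamma\Big)=\delta D(P_q\|\gamma)+O(\delta^2)$$
uniformly in $q$, because $dP_q/d\gamma\le\sup g$. Letting $\delta\to0$ proves (14).

(ii) *Continuity for $\alpha<1$.* Consider two models whose hidden components form independent pairs $(\lambda_i,\lambda_i')$, not necessarily identically distributed. Assume that their fourth moments are bounded and that $E(\lambda_i-\lambda_i')^2\le\epsilon^2$. We claim that for large $N$
$$|\Delta R-\Delta R'|\le C(\epsilon N+\sqrt N),\tag{16}$$
where $C$ depends only on $\alpha$ and the moment bound.

Let $\mathbf X$ be the $m\times N$ data matrix and $\boldsymbol\lambda=\mathbf X\mathbf w$. Then $G\equiv\mathbf X\mathbf X^T=\boldsymbol\lambda\boldsymbol\lambda^T+W$, where $W$ is an independent Wishart matrix with $N-1$ degrees of freedom. The laws of the data and of pure noise are both rotation invariant, so they agree conditionally on $G$. Hence
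$$\Delta R=-h(G)-E\ln f_N(G),$$
where $f_N(G)\propto(\det G)^{(N-m-1)/2}e^{-\operatorname{tr}G/2}$ is the Wishart density.

For large $N$, the density $f_{N-1}$ of $W$, extended by zero, satisfies the hypotheses of Lemma 1. The gradient of $\ln f_{N-1}$ at $W$ has operator norm at most $1+N\|W^{-1}\|$. The same holds for the gradient of $\ln f_N$ on the segment from $G$ to $G'=\boldsymbol\lambda'\boldsymbol\lambda'^T+W$. Moreover $E\|W^{-1}\|^2=O(N^{-2})$ for $\alpha<1$ [15].

The trace norm of $G-G'$ is at most $|\boldsymbol\lambda-\boldsymbol\lambda'|(|\boldsymbol\lambda|+|\boldsymbol\lambda'|)$, whose mean square is $O(\epsilon^2N^2+N)$. Lemma 1 for the first term of $\Delta R$, and the mean value theorem for the second, give (16).

(iii) *The risk.* The class $\mathcal C(v,\kappa)$ is weakly compact, so it suffices to treat laws $P_N$ converging weakly to some $P$ in the class. As fourth moments are bounded, the laws can be coupled to converge in $L^2$.

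Approximate $P$ in $L^4$ by laws $P'$ as in (i). By (13), all the potentials are negative beyond a common $q_0<1$. By (4), $\Phi_{P'}\to\Phi_P$ uniformly on $[0,q_0]$. The hypothesis gives $\Phi_P\le0$, so (14) and (16) yield $\Delta R=o(N)$ for $P_N$.

(iv) *The overlap.* Choose $\alpha'$ between $\alpha$ and $1/(1+c)$. Append $n=\lfloor\alpha'N\rfloor-m$ further examples with the same axis. For their hidden law take $P$ if $P\ne\gamma$, and the uniform law on $\pm1$ if $P=\gamma$. In both cases this law belongs to the class and differs from $\gamma$.

The relative entropy $\Delta R^+$ of the enlarged sample is $o(N)$. Indeed, by (16) we may replace $P_N$ by $P$, and (iii) then applies. If $P=\gamma$, the first $m$ examples become pure noise and drop out.

Let $\hat{\mathbf w}$ depend on the first $m$ examples, and put $\tau=\hat{\mathbf w}\cdot\mathbf w$. Given $\tau$, the projections of the new examples on $\hat{\mathbf w}$ are independent copies of $\tau\lambda+\sqrt{1-\tau^2}\,\xi$. Characteristic functions show that this law differs from $\gamma$ when $\tau\ne0$. Given $\tau_0>0$, compactness provides $d>0$ such that its Kolmogorov distance from $\gamma$ is at least $2d$ whenever $|\tau|\ge\tau_0$.

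Consider the event that the empirical law of the projections is at distance at least $d$ from $\gamma$. By the Dvoretzky–Kiefer–Wolfowitz inequality, its probability is at most $2e^{-2nd^2}$ for pure noise, and at least $\Pr(|\tau|\ge\tau_0)-o(1)$ for the data. Data processing gives
$$\Delta R^+\ge\big[\Pr(|\tau|\ge\tau_0)-o(1)\big](2nd^2-\ln2)-\ln2 .$$
So $\tau\to0$ in probability for every sequence of estimators. ∎

***Proof of Theorem 1.*** Put $s=v/(2H)-1>-1$. Theorem 3, applied to $X=\lambda/\sqrt v$ at $t=qv/(1-q)$, gives
$$2I_P\Big(\frac q{1-q}\Big)\ge\frac{qv}{1+qs}\ge qv-q^2vs .$$
Since $q^2\le2\psi(q)$, Lemma 2 applies with $c=2v\max(s,0)$. For this value $1/(1+c)=\alpha_4$. ∎

***Proof of Theorem 2.*** (a) In view of Theorem 1, only exact recovery remains to be shown. Let $P$ be carried by a countable set $S$, and let $m\ge N+1$. We show that almost surely $\pm\mathbf w$ are the only unit vectors $\hat{\mathbf w}$ with $\mathbf X\hat{\mathbf w}\in S^m$.

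In an orthonormal basis starting with $\mathbf w$, we have $\mathbf X=(\boldsymbol\lambda\,|\,Z)$, where $Z$ is an $m\times(N-1)$ standard normal matrix. Condition on $\boldsymbol\lambda$, fix $\boldsymbol\lambda'\in S^m$, and let $\Pi$ project onto the orthogonal complement of these two vectors. Its rank is at least $N-1$, so $\Pi Z$ is almost surely injective. Then $\mathbf X\hat{\mathbf w}=\boldsymbol\lambda'$ forces the last $N-1$ coordinates of $\hat{\mathbf w}$ to vanish. A countable union over $\boldsymbol\lambda'$ completes the argument. The class contains a two-point law, so $\alpha_{\min}=1$.

For (b) and (d), it is enough to find from the data a unit vector $\hat{\mathbf u}\in\mathbb R^m$ with $(\hat{\mathbf u}\cdot\boldsymbol\lambda)^2\ge cN$ with high probability, for some $c>0$. Indeed $\|\mathbf X\|=O(\sqrt N)$ with high probability, so the direction of $\mathbf X^T\hat{\mathbf u}$ has an overlap with $\mathbf w$ bounded away from zero.

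(b) Take the two-point law of variance $v$ and kurtosis $\kappa$, and $\alpha<1$. Let $\mathcal U$ consist of the normalized sequences of its two values whose frequencies are within $m^{-1/3}$ of the true ones. It has $e^{mH+o(N)}$ elements and contains $\boldsymbol\lambda/|\boldsymbol\lambda|$ with high probability. Let $\hat{\mathbf u}$ maximize over $\mathcal U$ the statistic
$$\mathcal T(\mathbf u)=\min\{\mathbf a^TG\,\mathbf a:\ \mathbf a\cdot\mathbf u=1\}.$$

Condition on $\boldsymbol\lambda$ and put $s=\alpha v/(1-\alpha)$. At the true vector,
$$\mathcal T=|\boldsymbol\lambda|^2+\chi^2_{N-m}=(N-m)(1+s+o(1))$$
with high probability. If instead $|\mathbf u\cdot\boldsymbol\lambda|\le\epsilon|\boldsymbol\lambda|$, restricting the minimum to $\mathbf a\perp\boldsymbol\lambda$ bounds $\mathcal T(\mathbf u)$ by a $\chi^2_{N-m+1}$ variable divided by $1-\epsilon^2$. For small $\epsilon$, the Chernoff and union bounds exclude all such $\mathbf u$, provided that
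$$(1-\alpha)[s-\ln(1+s)]>2\alpha H.$$

With $d=v-2H$, this condition is $s^{-1}\ln(1+s)<d/v$. We have $\ln(1+s)\le s/\sqrt{1+s}$ and $v^2/d^2-1\le4Hv/d^2$. The condition therefore holds when $s>4Hv/d^2$, that is, when $\alpha>[1+d^2/(4H)]^{-1}$.

Finally $1/\alpha_4=1+2d+d^2/H$, and since $H<1$,
$$5\Big(1+\frac{d^2}{4H}\Big)-\frac1{\alpha_4}=4-2d+\frac{d^2}{4H}\ge\Big(2-\frac d2\Big)^2\ge0 .$$

(c) As $H\sim\ln\kappa/\kappa$, part (b) gives the upper bound. For the lower bound we show that, uniformly over $t>0$ and the variables $X$ of Theorem 3,
$$t-2I(t)\le(1+o(1))\frac{\kappa t^2}{8\ln\kappa}\qquad(\kappa\to\infty).\tag{17}$$
Since $I_P(\frac q{1-q})\ge I_P(q)$, Lemma 2 then applies with $c=(1+o(1))\kappa v^2/(4\ln\kappa)$, as required.

Inequality (17) is trivial unless $t\le8\ln\kappa/\kappa$, so assume this. Fix $0<\epsilon<1$ and put $T^2=2(1-\epsilon)\ln\kappa$. For $u\le t$, let $U=\sqrt u\,X$ and $Y=U+\xi$, so that $u[1-M(u)]=\|E(U|Y)\|_2^2$. Split $U=U_1+U_2+U_3$ according as $|U|\le1$, $1<|U|\le T$ or $|U|>T$.

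Write $e_s(y)=e^{sy-s^2/2}$. The density of $Y$ relative to $\gamma$ is $\zeta=Ee_U\ge e^{-u/2}$, and $E(U_i|Y)=n_i/\zeta$ with $n_i=E[U_ie_U]$.

For the first piece, $|EU_1|\le u$ because $EU=0$, and $\|e_s-1\|_{L^2(\gamma)}\le2|s|$ for $|s|\le1$. Hence $\|n_1\|_{L^2(\gamma)}\le3u$ and $\|E(U_1|Y)\|_2^2=O(u^2)$.

For the second piece, $|n_2|\le T\zeta$, $E|U_2|\le\kappa u^2$ and $\|e_s\|_{L^{1+\epsilon}(\gamma)}=e^{\epsilon s^2/2}$. Hence
$$\|E(U_2|Y)\|_2^2\le Te^{u/2}\int|n_2|^{1+\epsilon}d\gamma\le Te^{u/2}\,\kappa u^2\,\big(64\,\kappa^{-\epsilon^2}\ln^2\kappa\big)^\epsilon=o\Big(\frac{\kappa u^2}{\ln\kappa}\Big).$$

For the third piece, $\|E(U_3|Y)\|_2^2\le EU_3^2\le\kappa u^2/T^2$. The triangle inequality now gives
$$1-M(u)\le E[X^2;\,uX^2>T^2]+o(\kappa u/\ln\kappa).$$
Integrate over $0\le u\le t$. The left side gives $t-2I(t)$, and the main term gives $E(tX^2-T^2)_+\le\kappa t^2/(4T^2)$. Since $\epsilon$ is arbitrary, (17) follows.

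(d) We use the four-point family of [2]. Give total weight $a=\rho^{-4}\ln^2\rho$ to $\pm\rho$ and the rest to $\pm\rho'$, where $\rho'$ is fixed by the variance. As $\rho\to\infty$, the absolute moments of order $j<4$ tend to $v^{j/2}$.

Fix $0<\alpha<1$. Let $\hat{\mathbf u}$ maximize
$$\mathbf u^TG\,\mathbf u=(\mathbf u\cdot\boldsymbol\lambda)^2+\mathbf u^TW\mathbf u$$
over the normalized vectors of $\{0,\pm1\}^m$ with at most $2am$ nonzero entries. There are at most $e^{N\sigma}$ of them, where $\sigma=2\alpha a\ln(e/a)$.

Each $\mathbf u^TW\mathbf u$ is a $\chi^2_{N-1}$ variable, so with high probability all are below $N(1+2\sqrt\sigma+2\sigma+o(1))$. The vector carrying the signs of the entries $\pm\rho$ scores $N(1+\alpha a\rho^2+o(1))$. Therefore
$$(\hat{\mathbf u}\cdot\boldsymbol\lambda)^2\ge N\big(\alpha a\rho^2-2\sqrt\sigma-2\sigma-o(1)\big).$$
Here $a\rho^2=\rho^{-2}\ln^2\rho$, while $\sqrt\sigma=O(\rho^{-2}\ln^{3/2}\rho)$. The bracket is positive for large $\rho$, and then $\alpha_c\le\alpha$. ∎

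A simple moment formula for the delay, as proposed in [1], is thus compatible with the objection of [2] once the fourth moment is included. The jump at $\alpha=1$, seen in [2] as a limiting behaviour of the bound, is the actual behaviour of optimal learning for every centred discrete law with $v\le2H$. This condition is sharp for the class $\mathcal C(v,\kappa)$, although individual laws outside the region may also have $\alpha_c\ge1$. For $v>2H$ and finite $\kappa$, we have determined $\alpha_{\min}$ only within a factor $5$, and its exact value remains open.

---

[1] D. Herschkowitz and M. Opper, Phys. Rev. Lett. **86**, 2174 (2001); cond-mat/0103275.

[2] A. Buhot, M. B. Gordon and J.-P. Nadal, *Rigorous bounds to retarded learning*, cond-mat/0201256. The exponent in $\alpha_{lb}$ is printed there as $-1$; the numerical values use $-2$, as in [1].

[3] P. Reimann and C. Van den Broeck, Phys. Rev. E **53**, 3989 (1996); A. Buhot and M. B. Gordon, Phys. Rev. E **57**, 3326 (1998).

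[4] J. Barbier, F. Krzakala, N. Macris, L. Miolane and L. Zdeborová, Proc. Natl. Acad. Sci. USA **116**, 5451 (2019); arXiv:1708.03395.

[5] J. Banks, C. Moore, R. Vershynin, N. Verzelen and J. Xu, IEEE Trans. Inf. Theory **64**, 4872 (2018).

[6] A. Perry, A. S. Wein, A. S. Bandeira and A. Moitra, Ann. Statist. **46**, 2416 (2018).

[7] E. Székely, L. Bardone, F. Gerace and S. Goldt, NeurIPS 2024; arXiv:2312.14922.

[8] I. Diakonikolas, D. Kane, L. Ren and Y. Sun, NeurIPS 2023; arXiv:2403.04744.

[9] I. Zadik, M. J. Song, A. S. Wein and J. Bruna, *Lattice-based methods surpass sum-of-squares in clustering*, COLT 2022; I. Diakonikolas and D. Kane, *Non-Gaussian component analysis via lattice basis reduction*, COLT 2022.

[10] T. Lesieur, F. Krzakala and L. Zdeborová, J. Stat. Mech. 073403 (2017).

[11] Y. Polyanskiy and Y. Wu, IEEE Trans. Inf. Theory **62**, 3992 (2016).

[12] D. Guo, S. Shamai and S. Verdú, IEEE Trans. Inf. Theory **51**, 1261 (2005); D. Guo, Y. Wu, S. Shamai and S. Verdú, *ibid.* **57**, 2371 (2011).

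[13] G. Lindblad, Commun. Math. Phys. **39**, 111 (1974).

[14] M. Fujisaki, G. Kallianpur and H. Kunita, Osaka J. Math. **9**, 19 (1972); R. Eldan, Geom. Funct. Anal. **23**, 532 (2013).

[15] N. Halko, P.-G. Martinsson and J. A. Tropp, SIAM Rev. **53**, 217 (2011), Proposition 10.4.
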